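\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{hypothesis}{Hypothesis H}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tran}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\ip[2]{\langle}{\rangle}{#1,#2}

\title{On the Estimation of Simple Tensors below the Empirical Threshold via Chebyshev Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

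\begin{document}
\maketitle

\begin{abstract}
The empirical mean of a simple tensor $X^{\otimes p}$ needs $r^{p/2}$ samples, where $r$ is the effective rank, and the known general estimators that need fewer take exponential time. For $p\ge4$ and all distributions with a Poincar\'e inequality, we give a polynomial-time estimator that reaches any fixed accuracy $\varepsilon$ with $r^{p/2-c\varepsilon}$ samples. The linear dependence on $\varepsilon$ is optimal for low-degree polynomial estimators, and for all polynomial-time estimators under a standard hardness hypothesis. For cumulant tensors of even order, the two bounds match, including the constant, on infinitely many ranges of the sample size: the optimal error descends a staircase.
\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^d$, write $\Sigma\coloneqq\E XX^\tran$, and fix an integer $p\ge3$. How many independent copies $X_1,\dots,X_N$ of $X$ does it take to estimate the tensor $\E X^{\otimes p}$? We measure the error in the tensor norm
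\begin{equation}\label{eq:norm}
\norm{S}\coloneqq\sup_{u_1,\dots,u_p\in S^{d-1}}\abs{\ip{S}{u_1\otimes\dots\otimes u_p}},
\end{equation}
where one may take $u_1=\dots=u_p$ if $S$ is real and symmetric. For the empirical mean, the answer is known. If $X$ is mean-zero and subgaussian, and $r=\tr(\Sigma)/\norm\Sigma$ is its effective rank, then
\begin{equation}\label{eq:empirical}
\E\norm*{\frac1N\sum_{i=1}^NX_i^{\otimes p}-\E X^{\otimes p}}
\lesssim\norm\Sigma^{p/2}\left(\frac{r^{p/2}}N+\sqrt{\frac rN}\right).
\end{equation}
This was proved by Al-Ghattas, Chen and Sanz-Alonso \cite{ACS}, and Abdalla and Vershynin \cite{AV} gave a short proof. The bound is sharp for Gaussian vectors, because each sample leaves a spike of relative height $r^{p/2}/N$ in its own direction. Thus the empirical mean needs $N\gtrsim r^{p/2}$ even for constant accuracy.

Can one do better? With unlimited computation, the first term in \eqref{eq:empirical} can be removed \cite{Men,BM,ORT,THZ}. For Gaussian data this can be done efficiently using Isserlis' formula \cite{ACS2}. For efficient estimators of general distributions, however, $d^{p/2}$ has looked like a barrier. It is the conjectured number of samples needed just to test whether $\E X^{\otimes p}$ equals its Gaussian value, and statistical query algorithms provably need the equivalent of $d^{p/2-o(1)}$ samples to reach small constant error \cite{DKS}. The hard examples are bounded perturbations of the Gaussian measure. Tang, Han and Zhang \cite{THZ} pointed out that an efficient estimator need not give an efficient test, since the norm \eqref{eq:norm} is hard to compute. They nevertheless conjectured that efficient consistent estimation of subgaussian distributions begins at $N\asymp d^{p/2}$.

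We show that, at any fixed accuracy, this barrier can be crossed by a power of the dimension, and we determine how far. The result holds for all distributions that satisfy a \emph{Poincar\'e inequality with constant $\sigma$}:
$$
\Var f(X)\le\sigma^2\,\E\norm{\nabla f(X)}_2^2\quad\text{for all smooth }f.
$$
This class contains the Gaussian and strongly log-concave measures, their Lipschitz images, and their bounded perturbations, including the hard examples above. Throughout, we write $\E_s\xi\coloneqq(\E\abs\xi^s)^{1/s}$. Unless stated otherwise, the letters $C,c$ and the sign $\lesssim$ refer to positive constants that depend only on $p$.

\begin{theorem}\label{thm:main}
Let $p\ge4$, $r\ge3$ and $N\le r^{p/2}$. Suppose that $X$ satisfies a Poincar\'e inequality with constant $\sigma$, and that $\norm\Sigma\le\sigma^2$ and $\tr(\Sigma)\le r\sigma^2$. There is an estimator $\widehat T$, computed from $X_1,\dots,X_N,\sigma,r$ in time $(Nd)^{O(p)}$, such that
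$$
\E_2\norm[\big]{\widehat T-\E X^{\otimes p}}\lesssim\sigma^p\,\frac{\log(r^{p/2}/N)+\log\log r}{\log r}.
$$
\end{theorem}

If $X=\Sigma^{1/2}X_0$, where $X_0$ is mean-zero and isotropic with Poincar\'e constant $K$, one can take $\sigma=K\norm\Sigma^{1/2}$ and let $r$ be the effective rank. So the term $r^{p/2}/N$ in \eqref{eq:empirical} is replaced, in essence, by its logarithm to base $r$. For fixed $\varepsilon$ and large $r$, error $\varepsilon\sigma^p$ is reached with $r^{p/2-c\varepsilon}$ samples, and the estimator is consistent whenever $N=r^{p/2-o(1)}$.

The difficult part of $\E X^{\otimes p}$ is the cumulant tensor $\kappa_p$. This is the symmetric tensor for which $\ip{\kappa_p}{u^{\otimes p}}$ is the $p$-th cumulant of $\ip Xu$. Here we can be much more precise. Put $q\coloneqq\lfloor p/2\rfloor$, and let $M$ be $\kappa_p$ unfolded into a $d^q\times d^{p-q}$ matrix. Let $\mathcal P_d(b)$ be the class of distributions on $\R^d$ with Poincar\'e constant $1$ and $\norm M_\op\le b$. The last condition holds automatically with $b=C$, see \eqref{eq:signal}. For an estimator $\widehat\kappa$, define
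$$
\Risk_b(\widehat\kappa)\coloneqq\sup_{\mathcal P_d(b)}\E_2\norm{\widehat\kappa-\kappa_p}.
$$
The zero estimator has risk at most $b$.

\begin{theorem}\label{thm:upper}
Let $p\ge4$, $d\ge8$, $b>0$, and let $m\ge3$ be odd. Let $n$ be an integer such that $\Lambda\coloneqq d^{p/2}/n\in[1,d]$. There is an estimator $\widehat\kappa$ that uses $N=pmn$ samples, is a polynomial of degree $pm$ in them, is computed in time $md^{O(p)}$, and satisfies
$$
\Risk_b(\widehat\kappa)\le\frac bm+(1+b^{-m})(\log d)^{Cm}\sqrt{\frac{\Lambda^{m+1}}{d^{q-1}}}.
$$
\end{theorem}

For the converse, fix a function $h:\R\to[-\frac12,\frac12]$ such that, for $g_1\sim N(0,1)$,
\begin{equation}\label{eq:h}
\E h(g_1)g_1^j=0\quad(0\le j<p),\qquad\beta\coloneqq\E h(g_1)g_1^p>0.
\end{equation}
An example is a multiple of the $p$-th orthogonal polynomial for the Gaussian weight on $[-1,1]$, extended by zero. Consider i.i.d.\ pairs $(x_i,y_i)$ with $x_i\sim N(0,I_d)$ and $y_i\in\{-1,1\}$. In the \emph{null} model, $\E[y_i\mid x_i]=0$. In the \emph{planted} model, $\E[y_i\mid x_i]=h(\ip{x_i}v)$ for a hidden uniformly random $v\in S^{d-1}$.

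\begin{hypothesis}
For every $\eta>0$, no randomized polynomial-time test distinguishes the two models from $d^{p/2-\eta}$ pairs with error probability $o(1)$.
\end{hypothesis}

This is the usual hardness conjecture for noisy single-index models, the labeled form of non-Gaussian component analysis. It is supported by statistical query and low-degree lower bounds \cite{DKS,DH,DPLB}. As is customary, we allow algorithms real arithmetic and Gaussian random numbers.

\begin{theorem}\label{thm:lower}
Fix $p\ge3$, an odd $m\ge1$, and $0<b\le3^{-p/2}\beta$. Let $N=\lfloor d^{p/2-\delta}\rfloor$, where $\frac{p/2-1}{m+2}<\delta<\frac p2$. An estimator $\widehat\kappa$ that uses $N$ samples satisfies
$$
\limsup_{d\to\infty}\Risk_b(\widehat\kappa)\ge\frac bm
$$
in each of the following cases:
\begin{itemize}
\item[(a)] $\widehat\kappa$ is a polynomial of degree at most $d^{c}$ in the samples, where $c=c(p,m,\delta)>0$;
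\item[(b)] $\widehat\kappa$ is computed in randomized polynomial time, and Hypothesis H holds.
\end{itemize}
\end{theorem}

For the distributions used in the proof, $\E X^{\otimes p}$ differs from $\kappa_p$ by a known tensor, up to $o(1)$. So, under Hypothesis H, the error of order $\delta$ that Theorem \ref{thm:main} gives for $N=r^{p/2-\delta}$ is optimal in polynomial time. For even $p$, the constants match as well.

\begin{corollary}\label{cor:staircase}
Let $p\ge4$ be even, let $m\ge\max(3,p/2-2)$ be odd, and let $0<b\le3^{-p/2}\beta$. Suppose that $N=\lfloor d^{p/2-\delta}\rfloor$ with
$$
\frac{p/2-1}{m+2}<\delta<\frac{p/2-1}{m+1}.
$$
Then the smallest value of $\limsup_d\Risk_b$ among polynomials of degree $d^{o(1)}$ is exactly $b/m$. Under Hypothesis H, the same is true among all polynomial-time estimators.
\end{corollary}

To obtain the corollary, combine Theorem \ref{thm:lower} with Theorem \ref{thm:upper} for $n=\lfloor N/pm\rfloor$. For example, if $p=4$ and $N=d^a$, the best efficient error is
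$$
b\ \text{ for } a<\tfrac53,\qquad
\frac b3\ \text{ for } \tfrac74<a<\tfrac95,\qquad
\frac b5\ \text{ for } \tfrac{11}6<a<\tfrac{13}7,\qquad\dots
$$
Without computational limits, the error tends to zero for every $a>1$ \cite{THZ}.

\section{Polynomial Approximation Approach}

Unfold several independent empirical tensors into matrices and multiply them. The operator norm of the noise grows. Its tensor norm, however, becomes small, because the product turns each spike into a tensor that is far from every product $u_1\otimes\dots\otimes u_p$. As a result, $MM^\tran M$ and the higher odd powers of $M$ are easier to estimate than $M$ itself. We then recover $M$ by approximating the function $x$ with a polynomial that has no linear term.

Estimating a polynomial approximation without bias is a classical idea in functional estimation \cite{LNS}, and products over distinct samples were used in \cite{KV} to estimate spectral moments. Here the function being approximated is already linear.

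In this section, $\ip\cdot\cdot$ is the bilinear pairing, and the norm of a complex tensor is defined by \eqref{eq:norm} with real $u_i$. The four lemmas below hold for any $p\ge2$. We assume $d\ge8$ and $\log n\lesssim\log d$, so that $n^{1/s}\lesssim1$ whenever $s\ge\log d$.

Let $X$ have Poincar\'e constant $1$. Following Good \cite{Good}, take independent copies $X^{(1)},\dots,X^{(p)}$ and put
\begin{equation}\label{eq:Z}
Z\coloneqq p^{-1/p}\sum_{a=1}^p\omega^aX^{(a)}\in\mathbb C^d,\qquad\omega\coloneqq e^{2\pi\mathrm i/p}.
\end{equation}
The next lemma combines Good's identity with an iteration of the Poincar\'e inequality, as in \cite{AW,KS}.

\begin{lemma}[Cumulants as simple tensors]\label{lem:chaos}
We have $\E Z^{\otimes p}=\kappa_p$ and $\E Z^{\otimes j}=0$ for $1\le j<p$. Moreover, for $0\le j<p$, any matrix $A$ with $d^j$ columns and any $s\ge2$,
\begin{equation}\label{eq:chaos}
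\E_s\norm{AZ^{\otimes j}}_2\lesssim s^j\norm A_F.
\end{equation}
\end{lemma}

\begin{proof}
The $j$-th cumulant of $\ip Zu$ is $p^{-j/p}\sum_a\omega^{aj}\ip{\kappa_j}{u^{\otimes j}}$. It vanishes for $j<p$ and equals $\ip{\kappa_p}{u^{\otimes p}}$ for $j=p$. The same is therefore true of the moments.

The Poincar\'e inequality tensorizes, and it implies $\E_s(f-\E f)\lesssim s\,\E_s\norm{\nabla f}_2$ for $s\ge2$, see \cite{AS}. We prove \eqref{eq:chaos} by induction, the case $j=0$ being trivial. For $1\le j<p$ and a symmetric tensor $S$, the function $f=\ip S{Z^{\otimes j}}$ of $(X^{(1)},\dots,X^{(p)})$ has mean zero. Also, $\norm{\nabla f}_2\lesssim\norm{SZ^{\otimes(j-1)}}_2$, where $S$ is unfolded into a $d\times d^{j-1}$ matrix. Hence $\E_sf\lesssim s^j\norm S_F$. Apply this to the symmetrization of each row of $A$, and use the triangle inequality in $L^{s/2}$.
\end{proof}

By \eqref{eq:chaos} and Cauchy--Schwarz, every unfolding $\E Z^{\otimes j}(Z^{\otimes(p-j)})^\tran$ of $\kappa_p$ with $1\le j<p$ has bounded operator norm. The unfolding with $j=1$ has rank at most $d$. Thus
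\begin{equation}\label{eq:signal}
\norm M_\op\lesssim1\quad\text{and}\quad\norm M_F\lesssim\sqrt d.
\end{equation}

We can now define the estimator. From $pmn$ samples, form $m$ independent batches of $n$ copies of $Z$. Let $M_l$ be the empirical mean of $Z^{\otimes p}$ over the $l$-th batch, unfolded like $M$. For odd $m$, the function $\sin(m\arcsin x)$ is a Chebyshev polynomial up to sign, and its derivative at zero is $m$. So we can write
\begin{equation}\label{eq:cheb}
x-\frac1m\sin(m\arcsin x)=\sum_{k=3,5,\dots,m}c_kx^k,\qquad\text{where }\sum_k\abs{c_k}\le3^m.
\end{equation}
The estimator is
\begin{equation}\label{eq:estimator}
\widehat\kappa\coloneqq\Sym\operatorname{Re}\sum_{k=3,5,\dots,m}c_kb^{1-k}\,M_1M_2^\tran M_3\cdots M_{k-1}^\tran M_k,
\end{equation}
where the matrix is folded back into a tensor and then symmetrized.

The analysis needs three bounds for a single batch $Z_1,\dots,Z_n$. The first is a variant of an estimate in \cite{ALPT}, and we prove it in Appendix \ref{app:order}.

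\begin{lemma}[Order statistics]\label{lem:order}
There is a random variable $\Xi$, with $\E_s\Xi\lesssim s$ for all $s\ge\log d$, such that for every $u\in S^{d-1}$ and $j\le n$, the $j$-th largest of the numbers $\abs{\ip{Z_i}u}$ is at most $\Xi\,(1+\sqrt{d/j})$.
\end{lemma}

The other two concern the $d^j\times d^k$ matrix
\begin{equation}\label{eq:W}
W\coloneqq\frac1n\sum_{i=1}^nZ_i^{\otimes j}(Z_i^{\otimes k})^\tran-\E Z^{\otimes j}(Z^{\otimes k})^\tran,\qquad j+k=p.
\end{equation}
We use the matrix Rosenthal inequality \cite[Theorem A.1]{CGT}, combined with symmetrization and Hermitian dilation. It states that, for independent random matrices $S_i$ with at most $d^C$ rows and columns and for $s\ge\log d$,
\begin{equation}\label{eq:rosenthal}
\begin{split}
\E_s\norm[\Big]{\sum_i(S_i-\E S_i)}_\op
&\lesssim\sqrt s\,\norm[\Big]{\sum_i\E S_iS_i^*}_\op^{1/2}+\sqrt s\,\norm[\Big]{\sum_i\E S_i^*S_i}_\op^{1/2}\\
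&\quad+s\,\E_s\max_i\norm{S_i}_\op.
\end{split}
\end{equation}

\begin{lemma}[Matrix norms]\label{lem:matrix}
Let $j,k\ge1$, and let $A,B$ be fixed matrices with at most $d^p$ rows and columns. For $s\ge\log d$,
\begin{align*}
\E_s\norm{AWB}_F&\le\frac{s^C}{\sqrt n}\norm A_F\norm B_F,\\
\E_s\norm{AWB}_\op&\le\frac{s^C}{\sqrt n}\Big(\norm A_F\norm B_\op+\norm A_\op\norm B_F+\frac{\norm A_F\norm B_F}{\sqrt n}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Let $S_i=(AZ_i^{\otimes j})(B^\tran Z_i^{\otimes k})^\tran$. By \eqref{eq:chaos}, $\E_s\norm{S_i}_F\le s^C\norm A_F\norm B_F$. The first bound follows from the Marcinkiewicz--Zygmund inequality in Hilbert space. For a complex unit vector $x$, Cauchy--Schwarz and \eqref{eq:chaos} give
$$
x^*(\E S_iS_i^*)x=\E\,\abs{x^*AZ^{\otimes j}}^2\norm{B^\tran Z^{\otimes k}}_2^2\lesssim\norm A_\op^2\norm B_F^2.
$$
Similarly, $\norm{\E S_i^*S_i}_\op\lesssim\norm A_F^2\norm B_\op^2$. Now apply \eqref{eq:rosenthal}.
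\end{proof}

\begin{lemma}[Tensor norm]\label{lem:tensor}
Let $j\ge0$, $k\ge2$, and let $Q$ be a fixed $d^l\times d^j$ matrix with $0\le l\le p$. View $QW$ as a tensor of order $l+k$, and $QZ^{\otimes j}$ as a tensor of order $l$. For $s\ge\log d$,
\begin{equation}\label{eq:tensor}
\E_s\norm{QW}\le s^C\bigg(\frac{\sqrt d}n\norm Q_F+\sqrt{\frac dn}\norm Q_\op+\frac{d^{k/2}}n\,\E_{2s}\norm{QZ^{\otimes j}}\bigg).
\end{equation}
In particular, if $Q$ is a row vector, then
\begin{equation}\label{eq:row}
\E_s\norm{QW}\le s^C\bigg(\sqrt{\frac dn}+\frac{d^{k/2}}n\bigg)\norm Q_F.
\end{equation}
\end{lemma}

\begin{proof}
Put $G_i=QZ_i^{\otimes j}$. By symmetrization, it suffices to bound $\frac1n\norm{\sum_i\varepsilon_iG_i\otimes Z_i^{\otimes k}}$, where $\varepsilon_i$ are independent signs. At the cost of a factor $2$, we may restrict the supremum in \eqref{eq:norm} to a net of $e^{Cd}$ tuples. Each tuple gives a sum
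$$
\sum_{i=1}^n\varepsilon_i\ip{G_i}U\prod_{a=1}^k\ip{Z_i}{u_a},
$$
where $U$ is a product of unit vectors. As in \cite{AV}, we separate the largest terms. Let $I$ be the union over $a$ of the indices of the $d$ largest numbers $\abs{\ip{Z_i}{u_a}}$. By H\"older's inequality and Lemma \ref{lem:order}, the sum over $I$ has modulus at most
$$
\max_i\norm{G_i}\cdot\Xi^k\sum_{i\le kd}\big(1+\sqrt{d/i}\big)^k\lesssim\Xi^kd^{k/2}(\log d)\max_i\norm{G_i}.
$$
Here we used $k\ge2$.

Outside $I$, the product over $a$ has modulus at most $(2\Xi)^k$. Let $\Gamma$ be the operator norm of the matrix with columns $G_i$. Conditionally on $(Z_i)$, the sum over the complement of $I$ is subgaussian with parameter $C\Xi^k\Gamma$. So its maximum over the net has conditional $L^s$ norm at most $C\sqrt{d+s}\,\Xi^k\Gamma$. Applying \eqref{eq:rosenthal} to $S_i=\varepsilon_iG_ie_i^\tran$ and using \eqref{eq:chaos}, we get
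$$
\E_{2s}\Gamma\le s^C\big(\norm Q_F+\sqrt n\norm Q_\op\big).
$$
Cauchy--Schwarz now gives \eqref{eq:tensor}, and \eqref{eq:row} follows from \eqref{eq:chaos}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
{\em Step 1: Bias.}
By independence, the sum in \eqref{eq:estimator} has expectation $\sum_kc_kb^{1-k}M(M^\tran M)^{(k-1)/2}$. The singular values of $M/b$ lie in $[0,1]$. So, by \eqref{eq:cheb}, this expectation is within $b/m$ of $M$ in the operator norm, and hence in the tensor norm. Taking the real part and symmetrizing cannot increase the distance to $\kappa_p$. It remains to bound the fluctuations of each product.

\smallskip
{\em Step 2: Expansion into words.}
Write $M_l=M+W_l$. Call $M,M^\tran$ \emph{signal letters} and $W_l,W_l^\tran$ \emph{noise letters}. The product of $k$ factors in \eqref{eq:estimator}, minus its expectation, is a sum of $2^k-1$ words of length $k$. Each word contains a noise letter, and its noise letters are independent.

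Put $D=d^q$ and $D'=d^{p-q}$. Then
\begin{equation}\label{eq:sizes}
D\le D',\qquad n=\frac{\sqrt{DD'}}\Lambda\ge\frac D\Lambda\ge d.
\end{equation}
Write $\xi\preceq a$ if $\E_s\xi\le s^{Cm}a$ for all $s\ge\log d$. We claim that each of these words $P$ satisfies
\begin{equation}\label{eq:claim}
\norm P\preceq\Lambda^{(k+1)/2}\sqrt{d/D}.
\end{equation}
Summing over the words and over $k$, and taking $s=\log d$, then proves the theorem.

\smallskip
{\em Step 3: Matrix norms of subwords.}
Let $Q$ be a subword of length $\ell$ and size $D_1\times D_2$. Write
$$
Q=A_0W^{(1)}A_1\cdots W^{(J)}A_J,
$$
where $W^{(i)}$ are noise letters and each $A_i$ is an identity matrix or a product of signal letters. By \eqref{eq:signal}, after removing a factor $C^m$ we may assume that $\norm{A_i}_\op\le1$ for all $i$, and that $\norm{A_i}_F\le\sqrt d$ whenever $A_i$ contains a signal letter.

Choose any positive numbers $f_i\ge\norm{A_i}_F$. Put $F\coloneqq n^{-J/2}f_0\cdots f_J$ and $f\coloneqq\min(f_0,\dots,f_J,\sqrt n)$. Then
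\begin{equation}\label{eq:product}
\norm Q_F\preceq F\quad\text{and}\quad\norm Q_\op\preceq F/f.
\end{equation}
Indeed, append the factors $W^{(i)}A_i$ one at a time, and apply Lemma \ref{lem:matrix} conditionally on the preceding product. At the $i$-th step, the three terms in the operator norm bound are at most the new value of $F$ times $1/f_i$, $1/f$ and $1/\sqrt n$, respectively.

We may always take $f_i=(a_ia_i')^{1/4}$, where $A_i$ has size $a_i\times a_i'$. Since $W^{(i)}$ has size $a'_{i-1}\times a_i$, we have $n^{-1/2}=\Lambda^{1/2}(a'_{i-1}a_i)^{-1/4}$. The product telescopes to $F=\Lambda^{J/2}(D_1D_2)^{1/4}$, and $f\ge\sqrt{D/\Lambda}$ by \eqref{eq:sizes}. Therefore
\begin{equation}\label{eq:w1}
\norm Q_F\preceq\Lambda^{\ell/2}(D_1D_2)^{1/4},\qquad
\norm Q_\op\preceq\Lambda^{(\ell+1)/2}(D_1D_2)^{1/4}D^{-1/2}.
\end{equation}
If $Q$ begins with a signal letter, we may take $f_0=\sqrt d$ instead. This multiplies $F$ by at most $\sqrt d\,(D_1D)^{-1/4}$ and makes $f=\sqrt d$. So in this case
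\begin{equation}\label{eq:w2}
d^{-1/2}\norm Q_F+\norm Q_\op\preceq\Lambda^{\ell/2}(D_2/D)^{1/4}.
\end{equation}
If $Q$ also ends with a signal letter and $J\ge1$, we may take $f_J=\sqrt d$ too. This gives $\norm Q_\op\preceq\Lambda^{\ell/2}\sqrt{d/D}$. Since $\norm P\le\norm P_\op$, we have proved \eqref{eq:claim} for words with signal letters at both ends.

\smallskip
{\em Step 4: Noise at one end.}
Transposition does not change the tensor norm. So we may assume that $P=QW$, where $W$ is a noise letter of size $D_1\times D_2$ with $D_1D_2=DD'$, and $Q$ is a $D_1\times D_1$ word of length $k-1$ that begins with a signal letter. By \eqref{eq:w2},
$$
\norm Q_\op\preceq H\quad\text{and}\quad\norm Q_F\preceq\sqrt d\,H,\qquad\text{where }H\coloneqq\Lambda^{(k-1)/2}(D_1/D)^{1/4}.
$$
Lemma \ref{lem:tensor} applies conditionally on $Q$, because $q\ge2$. In its last term, bound the tensor norm by the Euclidean norm and use \eqref{eq:chaos}. We get
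$$
\norm P\preceq\sqrt d\,H\bigg(\frac{\sqrt d}n+\frac1{\sqrt n}+\frac{\sqrt{D_2}}n\bigg).
$$
By \eqref{eq:sizes}, each term in the parentheses is at most $\Lambda(DD_1)^{-1/4}$, and \eqref{eq:claim} follows.

\smallskip
{\em Step 5: Noise at both ends.}
Since $k\ge3$, we can write $P=QW_k$ and $Q=W_1Q'$. Here $Q$ has size $D\times D$ and length $k-1$, while $Q'$ has size $D'\times D$ and length $k-2$. Apply Lemma \ref{lem:tensor} to $W_k$, conditionally on $Q$. By \eqref{eq:w1},
$$
\norm Q_F\preceq\Lambda^{(k-1)/2}\sqrt D\quad\text{and}\quad\norm Q_\op\preceq\Lambda^{k/2}.
$$
As $1/n\le\Lambda/D$, the first two terms in \eqref{eq:tensor} satisfy \eqref{eq:claim}.

For the third term, let $Z$ be independent of all the batches. Write $QZ^{\otimes q}=W_1S$, where the vector $S=Q'Z^{\otimes q}$ is independent of $W_1$. By \eqref{eq:chaos} and \eqref{eq:w1},
$$
\norm S_2\preceq\Lambda^{(k-2)/2}(DD')^{1/4}=\Lambda^{(k-1)/2}\sqrt n.
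$$
Now apply \eqref{eq:row} to $S^\tran W_1^\tran$, conditionally on $S$. Since $D/n\le\Lambda\le d$, this yields
$$
\norm{QZ^{\otimes q}}\preceq\Lambda^{(k-1)/2}\big(\sqrt d+\sqrt{D/n}\big)\le2\Lambda^{(k-1)/2}\sqrt d.
$$
In \eqref{eq:tensor}, this quantity is multiplied by $\sqrt{D'}/n=\Lambda/\sqrt D$. This proves \eqref{eq:claim} in the last case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Rescale so that $\sigma=1$. Then $\E_{2p}\ip Xu\lesssim\norm u_2$ for all $u$. Denote the fraction in the statement by $\varepsilon$, so that $r^\varepsilon=(r^{p/2}/N)\log r$. Let $c_0$ be a small constant. If $\varepsilon\ge c_0^2$, the zero estimator works. So assume that $\varepsilon<c_0^2$. Then $r$ is large and $\varepsilon\ge1/\log r$.

\smallskip
{\em Step 1: Reducing the dimension.}
Put $d_0=\lceil r\log^5r\rceil\le N/2$. Let $\Pi$ be the orthogonal projection onto the span of the first $d_0$ samples, and let $\widehat\Sigma$ be their empirical second moment matrix. Rudelson's inequality \cite[Theorem 5.48]{Ver} states that
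$$
\E\norm{\widehat\Sigma-\Sigma}\lesssim\sqrt{\norm\Sigma\,\alpha}+\alpha,\qquad\alpha\coloneqq\frac{\log d_0}{d_0}\,\E\max_{i\le d_0}\norm{X_i}_2^2.
$$
The Poincar\'e inequality gives exponential concentration of $\norm X_2$, so $\alpha\lesssim\log^{-4}r$. Since $(I-\Pi)\widehat\Sigma=0$, Cauchy--Schwarz shows that, conditionally on $\Pi$,
$$
\norm{\E X^{\otimes p}-\E(\Pi X)^{\otimes p}}\lesssim\sup_{u\in S^{d-1}}\E_2\ip X{(I-\Pi)u}\le\norm{\widehat\Sigma-\Sigma}^{1/2}.
$$
The $L^2$ norm of the right side is at most $C/\log r\le C\varepsilon$. It therefore suffices to estimate $\E(\Pi X)^{\otimes p}$ from the remaining samples. The vector $\Pi X$ has Poincar\'e constant $1$, and we regard it as a vector in $\R^{d_0}$.

\smallskip
{\em Step 2: From cumulants to moments.}
Choose an odd $m$ with $c_0/\varepsilon\le m\le2c_0/\varepsilon$, and put $n=\lfloor N/(4p^2m)\rfloor$. Then $m\le\log r$ and
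$$
1\le\Lambda=d_0^{p/2}/n\le r^{C\varepsilon}\le d_0.
$$
Apply Theorem \ref{thm:upper} with the constant $b\ge1$ provided by \eqref{eq:signal}. If $c_0$ is small enough, it estimates $\kappa_p$ with error at most $C/m+r^{C\varepsilon m-1/2}\lesssim\varepsilon$.

For $2\le k<p$, estimate $\kappa_k$ by the real part of the empirical mean of $n$ copies of $Z^{\otimes k}$, where $Z$ is defined by \eqref{eq:Z} with $k$ in place of $p$. Estimate $\kappa_1=\E X$ by the sample mean. By \eqref{eq:row} with $Q=1$, and by the Marcinkiewicz--Zygmund inequality for $k=1$, the $L^{2p}$ norms of these errors are at most
$$
(\log d_0)^C\Lambda d_0^{-1/2}\le r^{-1/4}.
$$
The $p$-th moment tensor equals $\kappa_p$ plus a fixed combination of symmetrized products of lower cumulants, all of which have bounded norm. Substitute the estimates and use H\"older's inequality.
\end{proof}

\section{Lower Bound}

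We show that the mean response of an efficient estimator to a hidden spike behaves like a polynomial of degree $m+1$ with no linear term. Bernstein's inequality then says that \eqref{eq:cheb} is the best choice. The bound on the linear term resembles the fingerprinting arguments of differential privacy. In part (b) we remove the low-degree part of an algorithm, an idea that also appears in the work of Nagda and Raghavendra \cite{NR} on planted clique. In this section, constants may depend on everything except $d$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
After multiplying all vectors by $\sqrt3$, we may assume that $\mathcal P_d(b)$ is defined with Poincar\'e constant $\sqrt3$ and that $b\le\beta$. Suppose that the conclusion fails. Then there is $\tau\in(0,1)$ such that
\begin{equation}\label{eq:tau}
m\cdot\limsup_d\Risk_b(\widehat\kappa)<\tau\beta<b.
\end{equation}

{\em Step 1: The hard distributions.}
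Let $g\sim N(0,I_d)$, $\theta=g/\norm g_2$ and $h_v(x)=h(\ip xv)$. For $\abs t\le1$, let $\nu_{t,v}$ have density $1+th_v$ with respect to the Gaussian measure. Let $P_{t,v}$ be the law of $\rho\,x/\norm x_2$, where $x\sim\nu_{t,v}$ and $\rho$ is an independent copy of $\norm g_2$. Resampling the length preserves the Gaussian measure. So $P_{t,v}$ also has a density between $1/2$ and $3/2$, and hence Poincar\'e constant $\sqrt3$.

Every polynomial $\pi$ of degree at most $p$ satisfies
\begin{equation}\label{eq:taylor}
\abs{\E\,h_v(g)\,\pi(\ip\theta v)}\lesssim d^{-p/2}\max_{[-1,1]}\abs\pi.
\end{equation}
To see this, take $v=e_1$ and write $g=(g_1,g')$. Then $\theta_1=z/\sqrt{1+z^2}$ with $z=g_1/\norm{g'}_2$. Expand $\pi(\theta_1)$ in $z$ to order $p-1$. The Taylor polynomial contributes nothing by \eqref{eq:h}, and the remainder is controlled by $\E\abs z^p\lesssim d^{-p/2}$.

The $j$-th moment tensor of $P_{t,v}$ is $\E g^{\otimes j}+tE_j$, where $E_j=\E\rho^j\cdot\E h_v(g)\theta^{\otimes j}$. Write $\theta=\theta_1v+(1-\theta_1^2)^{1/2}w$, where $w$ is uniform on the unit sphere of $v^\perp$ and independent of $(g_1,\theta_1)$. Then
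$$
E_j=\E\rho^j\sum_{i\text{ even}}\binom ji\,\E\big[h(g_1)\theta_1^{j-i}(1-\theta_1^2)^{i/2}\big]\Sym\big(v^{\otimes(j-i)}\otimes\E w^{\otimes i}\big).
$$
We have $\norm{\E w^{\otimes i}}_F\lesssim d^{-i/4}$ and $\E\rho^p\cdot\E h(g_1)\theta_1^p\to\beta$. Together with \eqref{eq:taylor}, this gives
$$
\norm{E_j}_F\lesssim d^{-(p-j)/2}\quad(j<p),\qquad\norm{E_p-\beta v^{\otimes p}}_F=o(1).
$$
Now express the cumulant in terms of the moments. The purely Gaussian terms add up to zero. Each remaining term other than $tE_p$ contains a factor $E_j$ with $j<p$, and its other factors have total Frobenius norm $O(d^{(p-j)/4})$. Hence, uniformly in $t$ and $v$,
\begin{equation}\label{eq:hard}
\norm{\kappa_p(P_{t,v})-t\beta v^{\otimes p}}_F=o(1).
\end{equation}
In particular, $P_{t,v}\in\mathcal P_d(b)$ for $\abs t\le\tau$ and large $d$.

\smallskip
{\em Step 2: Symmetrization.}
Define a randomized map $\widehat F(x_1,\dots,x_N)$ as follows. Permute the inputs at random, resample their lengths, and apply a common uniformly random orthogonal transformation. Then run $\widehat\kappa$, symmetrize the output, and transform it back. If the inputs are i.i.d.\ from $\nu_{t,v}$ with $\abs t\le\tau$, then \eqref{eq:hard} gives
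\begin{equation}\label{eq:accuracy}
\E_2\norm{\widehat F-t\beta v^{\otimes p}}\le\Risk_b(\widehat\kappa)+o(1).
\end{equation}
Let $F$ be the average of $\widehat F$ over its internal randomness. It is symmetric in its inputs, depends only on their directions, and commutes with orthogonal transformations. Write its Hoeffding decomposition \cite{Hoe} under the Gaussian measure as
$$
F=\sum_{S\subset[N]}F_{\abs S}\big((x_i)_{i\in S}\big),
$$
where $F_l$ has mean zero in each of its arguments. The Frobenius norm is at most $d^{(p-1)/2}$ times the tensor norm. So orthogonality and \eqref{eq:accuracy} with $t=0$ give
\begin{equation}\label{eq:parseval}
\sum_l\binom Nl\E\norm{F_l}_F^2\lesssim d^{p-1}\quad\text{and}\quad N\,\E\ip{F_1(g)}{v^{\otimes p}}^2\lesssim1.
\end{equation}
Let $\phi(t)$ be the mean of $\ip F{v^{\otimes p}}$ for inputs drawn from $\nu_{t,v}$. It does not depend on $v$, and
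$$
\phi(t)=\sum_l\phi_lt^l,\qquad\phi_l=\binom Nl\,\E\,\ip{F_l(x_1,\dots,x_l)}{v^{\otimes p}}\prod_{i\le l}h_v(x_i),
$$
where the $x_i$ in the last expectation are standard Gaussian.

\smallskip
{\em Step 3: Bernstein's inequality.}
The odd part of a polynomial $\pi$ of degree at most $m+1$ has degree at most $m$. So Bernstein's inequality gives $\abs{\pi'(0)}\le(m/\tau)\max_{[-\tau,\tau]}\abs\pi$. By duality, there are finitely many nodes $t_j\in[-\tau,\tau]$ and weights $a_j$ such that
\begin{equation}\label{eq:quadrature}
\sum_ja_j\pi(t_j)=\pi'(0)\quad\text{whenever }\deg\pi\le m+1,
\end{equation}
and $\sum_j\abs{a_j}\le m/\tau$. By \eqref{eq:accuracy} and \eqref{eq:tau}, there is $c_1>0$ such that, for large $d$,
\begin{equation}\label{eq:gap}
\sum_ja_j\phi(t_j)\ge\beta-\frac m\tau\Risk_b(\widehat\kappa)-o(1)\ge c_1.
\end{equation}

{\em Step 4: The linear term.}
By orthogonal invariance, $\ip{F_1(g)}{v^{\otimes p}}=\pi(\ip\theta v)$ for a fixed polynomial $\pi$ of degree at most $p$. Moreover, $\max_{[-1,1]}\abs\pi=\E\norm{F_1(g)}\le2\,\E\norm F\lesssim1$. Therefore \eqref{eq:taylor} yields
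\begin{equation}\label{eq:linear}
\abs{\phi_1}\lesssim Nd^{-p/2}=o(1).
\end{equation}

{\em Step 5: Proof of part (a).}
In this case $F_l=0$ for $l>d^c$. By \eqref{eq:h} and the Hermite expansion, $\abs{\E h_v(g)h_{v'}(g)}\le\abs{\ip v{v'}}^p$. Average the formula for $\phi_l$ over $v$, and apply Cauchy--Schwarz and \eqref{eq:parseval}. For independent uniform $v,v'$, we get
$$
\phi_l^2\lesssim d^{p-1}N^l\,\E\abs{\ip v{v'}}^{p(l+1)}\le d^{p/2-1-\delta l}\big(p(l+1)\big)^{p(l+1)/2}.
$$
Choose $\delta'<\delta$ with $\delta'(m+2)>p/2-1$. If $c$ is small and $d$ is large, the last factor is at most $d^{(\delta-\delta')l}$ for $1\le l\le d^c$. Hence $\sum_{l\ge m+2}\abs{\phi_l}=o(1)$. Together with \eqref{eq:quadrature} and \eqref{eq:linear}, this gives $\sum_ja_j\phi(t_j)=o(1)$, which contradicts \eqref{eq:gap}.

\smallskip
{\em Step 6: Subsampling.}
For part (b), we build a test that violates Hypothesis H. Choose $\eta>0$ such that $(\delta-\eta)(m+2)\ge p/2-1+2\eta$, and put $L=\lfloor d^{p/2-\eta}\rfloor$. We use $4L$ pairs and keep $L$ of them in reserve. With probability $1-o(1)$, the others contain $L$ points $x_i^+$ with label $1$ and $L$ points $x_i^-$ with label $-1$. Conditionally on the labels, these points are independent. They are Gaussian in the null model, and $x_i^\pm\sim\nu_{\pm1,v}$ in the planted model.

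Let $t_+,t_-\ge0$ with $t_++t_-\le\tau$. Choose $N$ distinct indices $i\in[L]$ at random. For each of them independently, take $x_i^+$ with probability $t_+$, take $x_i^-$ with probability $t_-$, and otherwise take a fresh Gaussian vector. Let $U(t_+,t_-)$ be the expectation of $\widehat F$ on this input, conditionally on the data. Then $U=\sum_lU_l$, where
$$
U_l(t_+,t_-)=\binom Nl\binom Ll^{-1}\sum_{S\subset[L],\,\abs S=l}\ \sum_{\epsilon\in\{+,-\}^S}\Big(\prod_{i\in S}t_{\epsilon_i}\Big)F_l\big((x_i^{\epsilon_i})_{i\in S}\big)
$$
is homogeneous of degree $l$ in $(t_+,t_-)$.

By Lagrange interpolation, there are nodes $t_j'\in[0,\tau]$ and weights $a_j'$ that also satisfy \eqref{eq:quadrature}. Put $V(t)=U(\frac{\tau+t}2,\frac{\tau-t}2)$ and
$$
\Delta\coloneqq\sum_ja_jV(t_j)-\sum_ja_j'V(t_j')+\sum_ja_j'U(t_j',0)-U_1(1,0).
$$
All the components $U_l$ with $l\le m+1$ cancel in $\Delta$: the first sum cancels the second, and the third cancels the last term.

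In the null model, the summands of all the $U_l$ are orthogonal. Since $\binom Nl/\binom Ll\le(N/L)^l$, it follows from \eqref{eq:parseval} that
\begin{equation}\label{eq:null}
\E\norm\Delta_F^2\lesssim(N/L)^{m+2}d^{p-1}\lesssim Ld^{-\eta}.
\end{equation}

In the planted model, condition on $v$. The inputs of $\widehat F$ are i.i.d.\ from $\nu_{t_+-t_-,v}$. So $\ip{U(t_+,t_-)}{v^{\otimes p}}$ is a U-statistic of order $N$ in the $L$ pairs $(x_i^+,x_i^-)$, with mean $\phi(t_+-t_-)$. Its variance is at most $N/L$ times the variance of its kernel \cite{Hoe}, which is bounded by \eqref{eq:accuracy}. Next,
$$
\ip{U_1(1,0)}{v^{\otimes p}}=\frac NL\sum_{i=1}^L\ip{F_1(x_i^+)}{v^{\otimes p}}
$$
has mean $\phi_1=o(1)$. Its variance is $O(N/L)$ by \eqref{eq:parseval}, because $\nu_{1,v}$ has density at most $3/2$. The means of the second and third sums in $\Delta$ cancel. So \eqref{eq:gap} shows that, with probability $1-o(1)$,
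\begin{equation}\label{eq:planted}
\ip\Delta{v^{\otimes p}}\ge c_1-o(1).
\end{equation}

{\em Step 7: The test.}
Note that $F_1(x)$ is the difference between the means of $\widehat F$ on Gaussian inputs with and without one input fixed at $x$. So, conditionally on the data, each term of $\Delta$ is the mean of a tensor that we can sample in polynomial time. By \eqref{eq:accuracy} and the density bound just used, these tensors have second moments $d^{O(1)}$ in both models. Averaging $d^{O(1)}$ runs gives a symmetric tensor $\widehat\Delta$ with $\E\norm{\widehat\Delta-\Delta}_F^2=o(1)$.

Let $H_p(x)\coloneqq\E(x+\mathrm ig)^{\otimes p}$ be the Hermite tensor. Using the $L$ reserved pairs, declare ``planted'' if
$$
\norm{\widehat\Delta}_F^2>Ld^{-\eta/2}\quad\text{or}\quad\frac1L\sum_{i=1}^Ly_i\ip{\widehat\Delta}{H_p(x_i)}>\frac{\beta c_1}2.
$$
If the first condition fails, the second statistic has conditional variance at most $p!\norm{\widehat\Delta}_F^2/L=o(1)$. Its conditional mean is $0$ in the null model, and $\beta\ip{\widehat\Delta}{v^{\otimes p}}$ in the planted model. By \eqref{eq:null} and \eqref{eq:planted}, the test is correct with probability $1-o(1)$. It uses $4L\le d^{p/2-\eta/2}$ pairs, which contradicts Hypothesis H.
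\end{proof}

\section{Remarks}

Theorem \ref{thm:upper} tolerates a polylogarithmic Poincar\'e constant, since rescaling only changes the constant $C$ in its second term. By Klartag's bound $\sigma^2\lesssim\log d$ \cite{Kla}, it therefore holds for all isotropic log-concave distributions with $\norm M_\op\le b$.

The estimator \eqref{eq:estimator} beats the statistical query lower bound. Computation is free in that model, so an estimator with error below $b/2$ distinguishes the Gaussian measure from the measure $\nu_{t,v}$ with $t\beta=b$. With polynomially many queries, this needs tolerance $d^{-p/4+o(1)}$, the equivalent of $d^{p/2-o(1)}$ samples \cite{DKS}. For $p=4$, Theorem \ref{thm:upper} gives error $b/3+o(1)$ with $d^{7/4+o(1)}$ samples.

Several questions remain open. Our upper bound says nothing for $p=3$, where $q-1=0$. For odd $p\ge5$, it matches the lower bound only up to a constant factor. For even $p$, we do not know the exact error between the plateaus of Corollary \ref{cor:staircase}. Finally, \eqref{eq:signal} can fail for subgaussian vectors, so our results do not refute the conjecture of \cite{THZ}, which concerns the whole subgaussian class.

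\appendix
\section{Proof of Lemma \ref{lem:order}}\label{app:order}

The $j$-th largest number is at most the average of the $j$ largest, so it suffices to bound this average. Treating the real and imaginary parts separately, we may assume that the $Z_i$ are real. The sum of the $j$ largest numbers $\abs{\ip{Z_i}u}$ is then at most
$$
\max\norm[\Big]{\sum_{t=1}^j\epsilon_tZ_{i_t}}_2,
$$
where the maximum is over all indices $i_1<\dots<i_j$ and all signs $\epsilon_t$.

Fix one of these at most $(2n)^j$ choices. Let $S_t$ be the $t$-th partial sum. Put $\xi_t=\abs{\ip{Z_{i_t}}{S_{t-1}}}/\norm{S_{t-1}}_2$, with $\xi_t=0$ if $S_{t-1}=0$. Expanding the squares shows that $R=\max_{t\le j}\norm{S_t}_2$ satisfies $R^2\le j\max_i\norm{Z_i}_2^2+2R\sum_t\xi_t$. Therefore
\begin{equation}\label{eq:partial}
\frac{\norm{S_j}_2}j\le\frac{\max_i\norm{Z_i}_2}{\sqrt j}+\frac2j\sum_{t=1}^j\xi_t.
\end{equation}
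By \eqref{eq:chaos}, $\E\exp(c\abs{\ip Zu})\le2$ for all unit vectors $u$. Since $Z_{i_t}$ is independent of $S_{t-1}$, successive conditioning gives $\E\exp(c\sum_t\xi_t)\le2^j$.

Let $\Xi_0$ be the maximum of $\frac1j\sum_t\xi_t$ over all $j$ and all choices. By the union bound,
$$
\mathbb P\{\Xi_0>x\}\le\sum_{j\ge1}(4ne^{-cx})^j,
$$
so $\E_s\Xi_0\lesssim s+\log n\lesssim s$. Also, \eqref{eq:chaos} gives $\E_s\max_i\norm{Z_i}_2\lesssim s\sqrt d$. By \eqref{eq:partial}, we can take $\Xi=2\Xi_0+d^{-1/2}\max_i\norm{Z_i}_2$. \qed

\end{document}
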